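# Accuracy, Curvature, and Number of Inequalities in Regular Partial Smoothing of Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partial smoothing of $l$ complementarity constraints, in which the sign constraints are kept and orthogonality is replaced by $r$ twice continuously differentiable inequalities, without auxiliary variables. The smoothing is assumed to be regular, meaning that the Mangasarian-Fromovitz constraint qualification holds on every face of the nonnegative orthant. Let $\Lambda(l,r)$ be the infimum of the product of the largest complementarity violation and the largest reduced curvature of the constraints, both measured in the maximum norm. We prove that $\Lambda(l,r)=\ln(l/r)-\frac12\ln(1+\ln(l/r))+O(1)$ when $6\ln l+30\le r\le l$. The lower bound holds for all $1\le r\le l$, even if $r$ counts only simultaneously active inequalities. We also obtain $\Lambda(l,1)=\ln l+O(1)$, and $\Lambda(l,r)=1-\ln2$ for $r\ge l$. The logarithm-exponential method of Chen and Wan has $r=l$ and product $\ln 2$. Within the regular class, its product can therefore be reduced by a factor of at most $2.26$, and matching it requires more than $l/28$ inequalities.

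## 1. Introduction

We are concerned with the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\\
& G(x)\ge0,\quad H(x)\ge0,\quad G(x)^TH(x)=0,
\end{aligned}\tag{1}
$$

where all functions are continuously differentiable and $G,H:R^n\to R^l$. The Mangasarian-Fromovitz constraint qualification (MFCQ) fails at every feasible point of (1); see [1] for background. A common remedy is to solve a sequence of better behaved problems, obtained by smoothing [2, 3] or by relaxation [4–8]. Comparisons are given in [9, 10], and recent stability results in [11].

Chen and Wan [12] proposed to improve the degree of approximation by smoothing only part of the constraints. They keep $G(x)\ge0$ and $H(x)\ge0$, and replace $G(x)^TH(x)=0$ by the $l$ inequalities

$$
\varepsilon\rho\left(\frac{G_i(x)}{\varepsilon},\frac{H_i(x)}{\varepsilon}\right)\le0,\qquad \rho(a,b)=-\ln\left(e^{-a}+e^{-b}\right).\tag{2}
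$$

They prove that the subproblems inherit MFCQ locally from MPCC-MFCQ. Points satisfying (2) violate complementarity by at most $\varepsilon\ln2$ in each pair.

We ask how far this approximation can be improved by another system of inequalities. The violation $\delta$ alone is not informative, because it can be made arbitrarily small by rescaling. Rescaling increases the curvature $\kappa$ that the new constraints contribute to the reduced Hessian of the Lagrangian, and leaves $\kappa\delta$ unchanged. The other cost is the number $r$ of inequalities.

Let $\Lambda(l,r)$ be the infimum of $\kappa\delta$, in the maximum norm, over all $C^2$ systems of at most $r$ inequalities in the pairs that satisfy MFCQ on every face of the orthant (Definitions 1 and 2). Each inequality may involve all the pairs. No symmetry, monotonicity, or convexity is assumed. For $1\le r\le l$, put

$$
L(l,r)=\ln\frac lr-\frac12\ln\left(1+\ln\frac lr\right).\tag{3}
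$$

Our main result is

$$
L(l,r)-4\le\Lambda(l,r)\le L(l,r)+8\qquad(6\ln l+30\le r\le l),\tag{4}
$$

where the lower bound holds for every $1\le r\le l$. Summing the exponentials of (2) over $r$ blocks gives the product $\ln(1+\lceil l/r\rceil)$. Block aggregation is therefore optimal to leading order as $l/r\to\infty$. In the range of (4), however, it misses the optimum by an unbounded amount. We also treat the two ends, $r=1$ and $r\ge l$.

The closest earlier lower bounds concern the smoothing of one function. Improving a bound of Epasto et al. [13], Samakhoana and Grimmer [14] showed that a convex overestimate of the maximum of $d$ variables, $1$-smooth in the maximum norm, has error at least $(0.8145-o(1))\ln d$. In [15], they characterized the optimal Euclidean smoothings of sublinear functions and convex cones. These results do not cover several nonconvex constraints, which may meet at corners and whose curvature is controlled only where they are active. Logarithm-exponential aggregation and its block form are known in engineering [16, 17]. To our knowledge, the optimal dependence on the number of inequalities has not been determined before.

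Our proofs borrow two ideas. The first is the use of a vertex of a section of the cube, as in the discrepancy argument of Beck and Fiala [18]. The second is the use of solutions of the heat equation as potentials, as in prediction with expert advice [19].

Section 2 defines the quantities to be compared. Section 3 proves the lower bounds. Section 4 gives the constructions and compares them with existing schemes. Section 5 contains final remarks.

We write $y=(a,b)\in R^l\times R^l$, $u_i(y)=\min\{a_i,b_i\}$, and $P(y)=\{i:u_i(y)>0\}$. The complementarity set is $\mathcal C=\{y\ge0:a^Tb=0\}$. The vector of ones is $\mathbf 1$, the support of $y$ is $\operatorname{supp}(y)$, and $I_\Phi(y)=\{j:\phi_j(y)=0\}$ is the active set of $\Phi=(\phi_j)$. For $c\in R^{2l}$, we put $\|c\|_y=\sum_{k\in\operatorname{supp}(y)}|c_k|$. Finally, $s_0=1-\ln2$.

## 2. Preliminaries and Measures of Partial Smoothing

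We first define the class of smoothings and the two measures. We then collect the tools used later.

**Definition 1.** A *partial smoothing of size $r$* is a $C^2$ map $\Phi=(\phi_1,\ldots,\phi_r)$, defined on an open set containing $R^{2l}_+$, such that

$$
\Omega=\{y\ge0:\Phi(y)\le0\}\supseteq\mathcal C.
$$

It is *regular* if, for each $y\in\Omega$, there is a vector $d$ with

$$
\operatorname{supp}(d)\subseteq\operatorname{supp}(y),\qquad \nabla\phi_j(y)^Td<0\quad(j\in I_\Phi(y)).\tag{5}
$$

Condition (5) is MFCQ after the zero coordinates of $y$ have been fixed. If the active gradients are nonnegative, as they are for (2), it is equivalent to the usual MFCQ for the system $y\ge0$, $\Phi(y)\le0$. The subproblem associated with $\Phi$ and $\varepsilon>0$ is

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g(x)\le0,\quad h(x)=0,\quad G(x)\ge0,\quad H(x)\ge0,\\
&\Phi\left(G(x)/\varepsilon,H(x)/\varepsilon\right)\le0.
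\end{aligned}\tag{6}
$$

**Definition 2.** The *violation* of $\Phi$ is $\delta=\sup_{y\in\Omega}\max_iu_i(y)$. For $y\in\Omega$, let

$$
\mathcal T(y)=\{v:\operatorname{supp}(v)\subseteq\operatorname{supp}(y),\ \nabla\phi_j(y)^Tv=0\ \ (j\in I_\Phi(y))\}.
$$

The *curvature* of $\Phi$ is the least $\kappa\ge0$ such that

$$
\Big|\sum_j\gamma_j\,v^T\nabla^2\phi_j(y)v\Big|\le\kappa\,\|v\|_\infty^2\,\Big\|\sum_j\gamma_j\nabla\phi_j(y)\Big\|_y\tag{7}
$$

for all $y\in\Omega$, $v\in\mathcal T(y)$, and $\gamma\ge0$ with $\operatorname{supp}(\gamma)\subseteq I_\Phi(y)$. We denote by $\Lambda(l,r)$ the infimum of $\kappa\delta$ over the regular partial smoothings of size at most $r$ with finite $\kappa$ and $\delta$.

*Remark 3.* At a KKT point of $\max_{y\in\Omega}c^Ty$, the vector $c$ agrees with $\sum_j\gamma_j\nabla\phi_j(y)$ on $\operatorname{supp}(y)$. Thus $\kappa$ is the largest size of the reduced Hessian of the Lagrangian for a linear objective, relative to the objective gradient in the free variables. All of this curvature comes from the smoothing, since the branches of $\mathcal C$ are flat.

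Multiplying any $\phi_j$ by a positive $C^2$ function changes neither $\kappa$ nor $\delta$. Replacing $\Phi(y)$ by $\Phi(y/\varepsilon)$ changes them to $\kappa/\varepsilon$ and $\varepsilon\delta$.

*Example 4.* The relaxation $a_ib_i\le1$, $i=1,\ldots,l$, of Scholtes [4] has $\delta=1$. At an active point, $a_i+b_i\ge2$ and $|v^T\nabla^2\phi_iv|\le2\|v\|_\infty^2$. Both are equalities at $a_i=b_i=1$ in the direction $(1,-1)$. Hence $\kappa\delta=1$.

The aggregated form $a^Tb\le1$ [5] also has $\delta=1$. At an active point, $\|\nabla\phi\|_y\ge2$ and $|v^T\nabla^2\phi\,v|\le2l\|v\|_\infty^2$. Both bounds are approached at $a=b=(\sqrt{1-(l-1)\tau^2},\tau,\ldots,\tau)$ with $v=(\mathbf 1,-\mathbf 1)$ as $\tau\downarrow0$. Hence $\kappa\delta=l$. Both relaxations are regular, with $d=-y$.

We need the following case of the second-order necessary condition under MFCQ.

**Lemma 5** (see [20, 21]). *Let $w^*$ be a local maximizer of $F_0$ subject to $F_j\le0$, $j=1,\ldots,q$. Suppose that all functions are $C^2$ and that MFCQ holds at $w^*$. For each $v$ orthogonal to all active constraint gradients, there is a KKT multiplier $\gamma\ge0$ such that*

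$$
v^T\nabla^2F_0(w^*)v\le\sum_{j=1}^q\gamma_j\,v^T\nabla^2F_j(w^*)v.
$$

Both halves of (4) rest on the kernel

$$
\omega(t,z)=\frac1{\sqrt{2\pi t}}\exp\left(-\frac{(z-t/2)^2}{2t}\right),\qquad t>0.\tag{8}
$$

**Lemma 6.** *The kernel (8) has the following properties.*

*(a) $\omega_t=\frac12(\omega_{zz}-\omega_z)$, $\ \omega(t,z)\le e^z/\sqrt{2\pi t}$, and $\int_0^\infty\omega(t,0)\,dt=2$.*

*(b) If $z\le0$, then $\omega_z>0$. If also $t\ge4$, then $\omega_{zz}\ge0$.*

*(c) If $4\le t\le-z$, then $\omega_t\ge0$.*

*(d) If $t\ge4$, then $\omega_{tt}\ge-\omega/t$.*

*Proof.* Differentiation gives

$$
\frac{\omega_z}\omega=\frac12-\frac zt,\qquad
\frac{\omega_{zz}}\omega=\left(\frac12-\frac zt\right)^2-\frac1t,\qquad
\frac{\omega_t}\omega=\frac{z^2}{2t^2}-\frac18-\frac1{2t},
$$

$$
\frac{\omega_{tt}}\omega=\left(\frac{\omega_t}\omega-\frac1t\right)^2-\frac1{4t}-\frac3{2t^2}.
$$

These formulas imply (b), (c), (d), and the equation in (a). The bound in (a) follows from $(z-t/2)^2=(z+t/2)^2-2tz$. The integral in (a) is $\int_0^\infty(2\pi t)^{-1/2}e^{-t/8}dt=2$. □

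## 3. Lower Bounds for Regular Partial Smoothing

Throughout this section, $\Phi$ is a regular partial smoothing with finite $\kappa$ and $\delta$. We first show that $\Omega$ contains a point at which every pair has violation $s_0/\kappa$. We then show that, if few constraints can be active together, $\Omega$ also contains a point at which some pair has a much larger violation.

**Theorem 7.** *We have $\kappa>0$ and $(s_0/\kappa)\mathbf 1\in\Omega$. In particular, $\kappa\delta\ge1-\ln2$, whatever the size of $\Phi$.*

*Proof.* No constraint $\phi_j$ is active on $\mathcal C$. Indeed, if $y\in\mathcal C$, $j\in I_\Phi(y)$, and $d$ satisfies (5), then $y-\tau d\in\mathcal C$ and $\phi_j(y-\tau d)>0$ for small $\tau>0$. This contradicts $\mathcal C\subseteq\Omega$.

The function $p(s)=s_0-|s|-\ln(1-|s|)$ is $C^2$ on $(-1,1)$, and

$$
p'(s)=\frac s{1-|s|},\qquad p''(s)=(1+|p'(s)|)^2,\qquad p\left(\pm\tfrac12\right)=\tfrac12.\tag{9}
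$$

Also, $p(s)>|s|$ for $|s|<1/2$. Define

$$
B(s)=[0,p(s)+s]^l\times[0,p(s)-s]^l,\qquad B=\bigcup_{|s|\le1/2}B(s).
$$

The set $B$ is compact and contains $s_0\mathbf 1$. Its dilates $tB$ increase with $t$, and $B(\pm1/2)\subseteq\mathcal C$.

The continuous function $t\mapsto\max_{y\in B}\max_j\phi_j(ty)$ is negative at $t=0$ and positive when $ts_0>\delta$. Choose $t>0$ at which it vanishes. Then $tB\subseteq\Omega$, and some $\phi_j$ is active at a point $y\in tB(s)$. Since $y\notin\mathcal C$, we have $|s|<1/2$.

Let $U\subseteq\operatorname{supp}(y)$ be the set of coordinates at their upper bounds in the box $tB(s)$, and put $c=\nabla\phi_j(y)$. The point $y$ maximizes $\phi_j$ over this box. Hence $c_k\ge0$ on $U$ and $c_k=0$ on $\operatorname{supp}(y)\setminus U$. By regularity,

$$
\sum_{k\in U}c_k=\|c\|_y>0.
$$

Define a curve $y(\sigma)$ by letting the coordinates in $U$ follow the upper bounds of $tB(\sigma)$ and fixing the others. For $\sigma$ near $s$, the curve lies in $tB$. Every constraint active at $y$ therefore has a local maximum along it at $\sigma=s$. Consequently, $v=y'(s)$ belongs to $\mathcal T(y)$. Since $\|v\|_\infty\le t(1+|p'(s)|)$, relations (7) and (9) give

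$$
0\ge v^T\nabla^2\phi_j(y)v+tp''(s)\|c\|_y\ge(t-\kappa t^2)\,p''(s)\|c\|_y.
$$

Thus $\kappa t\ge1$, and $(s_0/\kappa)\mathbf 1\in tB\subseteq\Omega$. □

By Remark 3, we may now rescale so that $\kappa=1$. The next lemma describes the maximizers of a separable function of the violations. A small linear term is included because $\Omega$ is unbounded.

**Lemma 8.** *Let $\kappa=1$ and $\tau>0$, and let $W\in C^2(R)$ satisfy $W'>0$. Suppose that $y$ maximizes*

$$
\sum_{i=1}^lW(u_i(y))-\tau\mathbf 1^Ty\tag{10}
$$

*over $\Omega$. Write $P=P(y)$ and $u_i=u_i(y)$.*

*(a) There is $\gamma\ge0$, supported on $I_\Phi(y)$, such that*

$$
\sum_j\gamma_j(\partial_{a_i}+\partial_{b_i})\phi_j(y)=W'(u_i)-2\tau\qquad(i\in P).
$$

*(b) If $\xi\in[-1,1]^l$ is supported on $P$ and $(\xi,\xi)\in\mathcal T(y)$, then*

$$
\sum_{i\in P}W''(u_i)\xi_i^2\le\sum_{i\in P}W'(u_i)+2l\tau.
$$

*Proof.* Fix the zero coordinates of $y$, and introduce variables $w_i$, $i\in P$. The point $(y,(u_i)_{i\in P})$ is a local maximizer of

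$$
\sum_{i\in P}W(w_i)-\tau\mathbf 1^Ty\quad\text{subject to}\quad\Phi(y)\le0,\quad w_i\le a_i,\quad w_i\le b_i\quad(i\in P).
$$

MFCQ holds: take $d$ from (5), and decrease each $w_i$ sufficiently fast. Every KKT multiplier $(\gamma,\alpha,\beta)\ge0$ satisfies

$$
\alpha_i+\beta_i=W'(u_i)\quad(i\in P),\qquad \sum_j\gamma_j\nabla\phi_j(y)=(\alpha,\beta)-\tau\mathbf 1\quad\text{on }\operatorname{supp}(y),
$$

where $\alpha$ and $\beta$ are extended by zero outside $P$. This proves (a). It also shows that

$$
\Big\|\sum_j\gamma_j\nabla\phi_j(y)\Big\|_y\le\sum_{i\in P}W'(u_i)+2l\tau.
$$

The direction that changes each of $a_i,b_i,w_i$ by $\xi_i$ is orthogonal to all active constraint gradients. Lemma 5 and (7) now give (b). □

Let $\Psi(x)=(2\pi)^{-1/2}\int_x^\infty e^{-s^2/2}ds$. The following is our main lower bound.

**Theorem 9.** *Suppose that at most $r$ components of $\Phi$ are active at each point of $\Omega$. Then*

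$$
r\ge(1-\ln2)\,l\,\Psi\left(\sqrt{2\kappa\delta}\right).\tag{11}
$$

*If $1\le r\le l$, it follows that $\kappa\delta\ge L(l,r)-4$.*

*Proof.* Rescale so that $\kappa=1$, and define

$$
V(t,z)=\int_{-\infty}^z(z-s)\,\omega(t,s)\,ds.
$$

This function extends continuously to $t=0$, with $V(0,z)=\max\{z,0\}$. For $t>0$, Lemma 6(a) gives

$$
V_z=\Psi\left(\frac{t/2-z}{\sqrt t}\right)>0,\qquad V_{zz}=\omega,\qquad V_t=\frac12(\omega-V_z).\tag{12}
$$

The inequality $\Psi(x)\le e^{-x^2/2}/(x\sqrt{2\pi})$ for $x>0$ yields $V_z(t,-\delta)\le\frac t{t/2+\delta}\,\omega(t,-\delta)$. Hence

$$
V_t(t,-\delta)\ge0\qquad(0<t\le2\delta).\tag{13}
$$

For $\tau>0$, consider on $[0,2\delta]\times\Omega$ the function

$$
J(t,y)=\sum_{i=1}^l\big[V(t,u_i(y)-\delta)-V(t,-\delta)\big]-\frac r2\int_0^t\omega(s,0)\,ds-\tau\left(\mathbf 1^Ty+2lt\right).
$$

The first sum is bounded because $0\le u_i(y)\le\delta$. Since $\Omega$ is a closed subset of the orthant, $J$ attains its maximum at some $(t,y)$. We claim that $t=0$.

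Suppose that $t>0$, and put $P=P(y)$ and $z_i=u_i(y)-\delta\le0$. The vectors $\xi$ allowed in Lemma 8(b) form a nonempty section of the cube $[-1,1]^P$ by at most $r$ linear equations. At a vertex of this section, all but at most $r$ coordinates in $P$ equal $\pm1$. Moreover, $\omega(t,z_i)\le\omega(t,0)$ by Lemma 6(b). Applying Lemma 8(b) to this vertex, with $W(u)=V(t,u-\delta)$, we obtain

$$
\sum_{i\in P}\omega(t,z_i)-r\,\omega(t,0)\le\sum_{i\in P}V_z(t,z_i)+2l\tau.
$$

The terms of $J$ with $i\notin P$ vanish for all $t$. Therefore (12) and (13) give

$$
J_t(t,y)\le\sum_{i\in P}V_t(t,z_i)-\frac r2\,\omega(t,0)-2l\tau\le-l\tau<0.
$$

A small decrease of $t$ would increase $J$, which proves the claim.

Since $J(0,y)\le0$ on $\Omega$, we have $J\le0$ everywhere. By Theorem 7, we may evaluate $J$ at $(2\delta,s_0\mathbf 1)$. Letting $\tau\downarrow0$, and using Lemma 6(a) and the convexity of $V$ in $z$, we find

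$$
r\ge l\big[V(2\delta,s_0-\delta)-V(2\delta,-\delta)\big]\ge ls_0V_z(2\delta,-\delta)=ls_0\Psi\left(\sqrt{2\delta}\right).
$$

This is (11).

For the last assertion, put $\lambda=\kappa\delta\ge s_0$. The inequality $\Psi(x)\ge\frac x{1+x^2}\,e^{-x^2/2}/\sqrt{2\pi}$ and (11) give

$$
\sqrt\lambda\,e^\lambda\ge\frac{s_0^2}{(1+2s_0)\sqrt\pi}\,\frac lr\ge\frac l{31r}.
$$

If $\lambda\le1+\ln(l/r)$, taking logarithms yields $\lambda\ge L(l,r)-\ln31\ge L(l,r)-4$. Otherwise, $\lambda>L(l,r)$ already. □

*Remark 10.* Since $\Psi(\sqrt{2\ln2})>0.119$, a regular partial smoothing with $\kappa\delta\le\ln2$ has a feasible point at which more than $l/28$ of its inequalities are active. More generally, any bound on $\kappa\delta$ that is independent of $l$ requires a number of inequalities proportional to $l$.

For one inequality, the double logarithm can be removed.

**Theorem 11.** *If at most one component of $\Phi$ is active at each point of $\Omega$, then $\kappa\delta\ge\ln l-4$.*

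*Proof.* Rescale so that $\kappa=1$. Take $W(u)=e^{u-\delta}+\frac12e^{2(u-\delta)}$ and $0<2\tau\le e^{-2\delta}$. Let $y$ maximize (10), and put

$$
x_i=e^{u_i-\delta}\in[e^{-\delta},1],\qquad m_i=W'(u_i)-2\tau\in[x_i,2x_i],\qquad M=\sum_{i\in P}m_i.
$$

We claim that $M\le12+8l\tau e^\delta$. We may assume that $P\ne\emptyset$. By Lemma 8(a), exactly one constraint is active, and its multiplier is positive. For $\xi$ supported on $P$, the condition $(\xi,\xi)\in\mathcal T(y)$ is then equivalent to $\sum_{i\in P}m_i\xi_i=0$.

Order $P$ by decreasing $x_i$. Let $k$ be the first index at which the partial sums of the $m_i$ reach $M/2$. Set $\xi_i=1$ before $k$ and $\xi_i=-1$ after $k$. The choice of $k$ ensures that the equation $\sum m_i\xi_i=0$ has a solution $\xi_k\in[-1,1]$.

Since $W''(u_i)-W'(u_i)=x_i^2$ and $W''(u_k)\le3x_k$, Lemma 8(b) gives

$$
3x_k+2l\tau\ge\sum_{i\in P}x_i^2\ge x_k\sum_{i\le k}x_i\ge\frac{x_kM}4.
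$$

This proves the claim.

As $0<W\le W'$, the maximum of (10) exceeds $lW(0)$ by at most $M+2l\tau$. Comparing with the point $s_0\mathbf 1$ and letting $\tau\downarrow0$, we obtain

$$
12\ge l\big(W(s_0)-W(0)\big)\ge l\,e^{-\delta}(e/2-1).
$$

Hence $\delta\ge\ln(l/34)\ge\ln l-4$. □

## 4. Construction and Comparison of Smoothing Schemes

We now construct smoothings that approach these bounds. Write $\rho_i=\rho(a_i,b_i)$, and let $\eta_i,\zeta_i$ be its partial derivatives with respect to $a_i,b_i$. Then

$$
\eta_i,\zeta_i>0,\qquad\eta_i+\zeta_i=1,\qquad u_i-\ln2\le\rho_i<u_i.\tag{14}
$$

Put $\theta_i=\|\nabla\rho_i\|_y\in[0,1]$. Note that $\theta_i=1$ for $i\in P(y)$, and that $\rho_i\ge0$ implies $i\in P(y)$.

**Lemma 12.** *Let $\Phi$ be a partial smoothing. Suppose that, near each $y\in\Omega$, every active component has the form $\sum_iW_i(\rho_i)$ plus a constant, where the $W_i$ are $C^2$ and their derivatives at $\rho_i(y)$ satisfy the following conditions:*

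*(i) $W_i'\ge0$ and $W_i''\ge0$ for all $i$;*

*(ii) $\max_iW_i'$ is positive and is attained at an index in $P(y)$;*

*(iii) $\sum_i\theta_i(W_i''-W_i')\le0$.*

*Then $\Phi$ is regular and $\kappa\le1$.*

*Proof.* By (i) and (ii), $d=-y$ satisfies (5). Let $v=(v^a,v^b)$ be supported on $\operatorname{supp}(y)$, with $\|v\|_\infty\le1$. For an active component $\phi$,

$$
v^T\nabla^2\phi\,v=\sum_iW_i''(\eta_iv_i^a+\zeta_iv_i^b)^2-\sum_iW_i'\eta_i\zeta_i(v_i^a-v_i^b)^2.
$$

Furthermore,

$$
(\eta_iv_i^a+\zeta_iv_i^b)^2+\eta_i\zeta_i(v_i^a-v_i^b)^2=\eta_i(v_i^a)^2+\zeta_i(v_i^b)^2\le\theta_i.
$$

Thus $v^T\nabla^2\phi\,v$ lies between $-\sum_i\theta_iW_i'$ and $\sum_i\theta_iW_i''$. By (iii), its absolute value is at most $\sum_i\theta_iW_i'=\|\nabla\phi\|_y$. All active gradients are nonnegative, so these inequalities add up to (7) with $\kappa=1$. □

**Theorem 13.** *(a) Let $1\le r\le l$. Partition $\{1,\ldots,l\}$ into nonempty blocks $A_1,\ldots,A_r$, the largest of size $\lceil l/r\rceil$. The inequalities*

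$$
\sum_{i\in A_j}e^{\rho_i}\le|A_j|,\qquad j=1,\ldots,r,\tag{15}
$$

*form a regular partial smoothing with $\kappa\delta=\ln(1+\lceil l/r\rceil)$. In particular, (2) has $\kappa\delta=\ln2$.*

*(b) For $r\ge l$, we have $\Lambda(l,r)=1-\ln2$.*

*Proof.* (a) On $\mathcal C$, all $\rho_i$ are negative, so (15) holds. In an active block, the largest $\rho_i$ is nonnegative. Lemma 12 therefore applies. Since $e^{\rho_i}\ge1/2$ on the orthant, (14) and (15) give $u_i\le\ln(1+|A_j|)$ for $i\in A_j$.

Equality holds when $a_i=b_i=\ln(1+|A_j|)$ and all other coordinates vanish. At this point, the direction $(1,-1)$ in pair $i$ gives equality in (7) with $\kappa=1$. For $r=l$, the system is (2) with $\varepsilon=1$, up to positive smooth factors.

(b) In view of Theorem 7, it suffices to approach $s_0$ with $l$ inequalities. Fix $0<\tau<1/2$. Choose an odd $C^1$ function $q$ with $0\le q'\le1$, with $q(s)=s$ on $[0,\frac12-\tau]$, and with $q=\frac12$ on $[\frac12+\tau,\infty)$. Define

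$$
\tilde p(s)=\tau+|s|+\int_{|s|}^\infty\frac{1-2q(\sigma)}{1-q(\sigma)}\,d\sigma,\qquad
\phi_i=\frac{a_i+b_i}2-\tilde p\left(\frac{a_i-b_i}2\right).
$$

Then $\tilde p$ is $C^2$, $\tilde p'=q/(1-|q|)\in[-1,1]$, and $0\le\tilde p''\le(1+|\tilde p'|)^2$. Since $\tau\le\tilde p(s)-|s|\le\tilde p(0)$, we have $\mathcal C\subseteq\Omega$ and $\delta=\tilde p(0)$. Both coordinates of an active pair are positive.

The gradient $\frac12(1-\tilde p',1+\tilde p')$ is nonnegative and has sum one, so $\Phi$ is regular. A tangent direction in an active pair has the form $\mu(\tilde p'+1,\tilde p'-1)$. Its maximum norm is $|\mu|(1+|\tilde p'|)$, and the Hessian form has value $-\mu^2\tilde p''$ on it. Hence $\kappa\le1$. Finally,

$$
\lim_{\tau\downarrow0}\tilde p(0)=\int_0^{1/2}\frac{1-2s}{1-s}\,ds=1-\ln2.\qquad\square
$$

To match Theorem 9, we abandon fixed blocks and use two groups of inequalities. The first group bounds the largest $\rho_i$, whichever pairs they belong to. The second limits the number of pairs near each lower level. An inequality of the second group may have large curvature, but the next one cuts off every point where this could happen while it is active.

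**Theorem 14.** *If $6\ln l+30\le r\le l$, there is a regular partial smoothing of size at most $r$ with $\kappa\delta\le L(l,r)+8$. Consequently, (4) holds.*

*Proof. Step 1 (parameters).* Put $K=\lfloor r/2\rfloor$, and define $D>0$ by

$$
\sqrt D\,e^D=320\,l/K.\tag{16}
$$

Since $15\le K\le l/2$, we have $5<D\le\ln l+4$. Since $K\ge0.48r$, the right side of (16) is at most $670\,l/r$. The number $D_1=L(l,r)+7$ is at least $\frac12(1+\ln(l/r))$, so

$$
\sqrt{D_1}\,e^{D_1}\ge\frac{e^7}{\sqrt2}\,\frac lr>670\,\frac lr.
$$

Hence $D\le L(l,r)+7$.

Let $\Delta=D^{-1/2}$, $t_0=4$, and $t_{k+1}=t_k+\Delta\sqrt{t_k}$. Let $N$ be the last index with $t_N\le D$. The increments are at most one while $t_k\le D$, so $N\ge1$ and $t_N>D-1$. Also, $\sqrt{t_{k+1}}-\sqrt{t_k}\ge\Delta/3$, so $N\le3D$. Define

$$
M_k=\frac K{40}\cos^k\Delta,\qquad k=0,\ldots,N.
$$

Because $\cos\Delta\ge1-1/(2D)$ and $(1-1/(2D))^D\ge1/2$, we have $M_k\ge K/320$ for all $k\le N$.

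*Step 2 (the inequalities).* Put $z_i=\rho_i-D$, and let $\sigma_k(z)$ be the sum of the $k$ largest entries of $z$. Let $\tilde\sigma_k$ be the convolution of $\sigma_k$ with a smooth even probability density supported in $[-\nu,\nu]^l$, where $\nu=1/(8K^2)$. The function $\sigma_k$ is convex and $k$-Lipschitz in the maximum norm. Thus

$$
\sigma_k\le\tilde\sigma_k\le\sigma_k+\frac1{8K}\qquad(k\le K).\tag{17}
$$

The smoothing consists of the inequalities

$$
\tilde\sigma_k(z)\le-\frac{k(k+1)}{2K},\qquad k=1,\ldots,K,\tag{18}
$$

$$
\sum_{i=1}^l\omega(t_k,z_i)\le M_k,\qquad k=0,\ldots,N-1,\tag{19}
$$

$$
\frac1{\sqrt D}\sum_{i=1}^le^{z_i}\le M_N.\tag{20}
$$

Their number is $K+N+1\le r/2+3\ln l+13\le r$.

*Step 3 (inclusion and violation).* Suppose that all $\rho_i<0$, that is, all $z_i<-D$. Then (18) holds strictly by (17). By (16), the left side of (20) is less than $K/320$. By Lemma 6(a) and (c),

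$$
\omega(t_k,z_i)\le\omega(D,z_i)\le e^{z_i}/\sqrt D.
$$

So (19) and (20) hold strictly as well. This proves $\mathcal C\subseteq\Omega$. It also proves that $\max_i\rho_i\ge0$ wherever a constraint is active.

On $\Omega$, inequality (18) with $k=1$ gives $z_i<0$ for all $i$. By (14),

$$
\delta\le D+\ln2\le L(l,r)+8.
$$

It remains to verify the hypotheses of Lemma 12 at each $y\in\Omega$.

*Step 4 (active inequalities in (18)).* Let $z_{[1]}\ge\cdots\ge z_{[l]}$ be the ordered entries of $z$. Since $\omega(4,-2)=e^{-2}/\sqrt{8\pi}>1/40$, inequality (19) with $k=0$ shows that fewer than $K$ entries are at least $-2$.

Suppose that inequality $k$ of (18) is active. Using (17) and, if $k>1$, inequality $k-1$, we get

$$
z_{[k]}\ge-\frac kK-\frac1{8K}>-2.
$$

Hence $k<K$. Inequality $k+1$ then gives

$$
z_{[k+1]}\le-\frac{k+1}K+\frac1{8K}.
$$

The gap $z_{[k]}-z_{[k+1]}$ is at least $3/(4K)>2\nu$. Therefore, near $z$, the function $\tilde\sigma_k$ equals $\sum_{i\in A}z_i$ for a fixed set $A$ of $k$ indices. For $i\in A$, we have $\rho_i>D-2>0$. Conditions (i)–(iii) follow.

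*Step 5 (active inequalities in (19) and (20)).* Conditions (i) and (ii) follow from Lemma 6(b) and Step 3, since the weights $W_i'$ are positive and nondecreasing in $z_i\le0$. For (20), condition (iii) is an equality.

Suppose that inequality $k$ of (19) is active, and put

$$
F(s)=\sum_{i=1}^l\omega\left(t_k+s\sqrt{t_k},z_i\right),\qquad0\le s\le\Delta.
$$

Then $F(0)=M_k$, and feasibility gives

$$
F(\Delta)\le M_{k+1}=F(0)\cos\Delta.
$$

For $k+1=N$, this uses (20), Lemma 6(a), and $2\pi t_N\ge D$. By Lemma 6(d), $F''+F\ge0$. The identity

$$
F(\Delta)=F(0)\cos\Delta+F'(0)\sin\Delta+\int_0^\Delta\sin(\Delta-s)\,\big(F''(s)+F(s)\big)\,ds
$$

now implies $F'(0)\le0$. By Lemma 6(a), this means

$$
\sum_{i=1}^l(\omega_{zz}-\omega_z)(t_k,z_i)\le0.\tag{21}
$$

If $\theta_i<1$, then $u_i=0$ and $z_i<-D$. The corresponding term of (21) is nonnegative by Lemma 6(c). Multiplying the terms by $\theta_i$ therefore preserves (21), which is condition (iii).

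Lemma 12 shows that the smoothing is regular and that $\kappa\le1$. □

The aggregated schemes retain the constraint qualification proved for (2) in [12, Theorem 16]. Recall that MPCC-MFCQ holds at a feasible point $x^*$ of (1) if

$$
\nabla g(x^*)^T\lambda+\nabla h(x^*)^T\mu+\nabla G(x^*)^Tc^a+\nabla H(x^*)^Tc^b=0\tag{22}
$$

has no nonzero solution with $\lambda\ge0$ and with $\lambda,c^a,c^b$ supported on the active sets of $g,G,H$, respectively [9].

**Theorem 15.** *Let $\Phi$ be given by (15) or by (18)–(20), and suppose that MPCC-MFCQ holds at $x^*$. There are a neighborhood $U$ of $x^*$ and $\bar\varepsilon>0$ such that MFCQ holds at every feasible point of (6) in $U$ whenever $0<\varepsilon<\bar\varepsilon$.*

*Proof.* Otherwise, there are $\varepsilon_k\downarrow0$ and feasible points $x^k\to x^*$ at which the active gradients are positive-linearly dependent. Let $\lambda,\mu,\alpha,\beta,\gamma$ be the coefficients of the five groups of constraints in (6), with the index $k$ suppressed. Collecting terms gives (22) at $x^k$, with

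$$
c_i^a=w_i\eta_i-\alpha_i,\qquad c_i^b=w_i\zeta_i-\beta_i.
$$

Here $w_i\ge0$ is the sum of the weights $W_i'$ of the active components of $\Phi$, multiplied by $\gamma_j/\varepsilon_k$.

Let $P$ be the set of pairs with $G_i(x^k),H_i(x^k)>0$. On $P$, we have $\alpha_i=\beta_i=0$. Condition (ii) of Lemma 12 therefore gives

$$
\max_iw_i\le\sum_{i\in P}w_i\le\|c\|_1.
$$

If $c=0$, then $w=0$, and so $\gamma=0$ and $\alpha=\beta=0$. Thus $(\lambda,\mu,c)\ne0$, and we may normalize it to have $\ell_1$ norm one. Then $w_i\le1$.

If $G_i(x^*)>0$, then $\alpha_i=0$ for large $k$ and $\eta_i\to0$, so $c_i^a\to0$. Likewise, $c_i^b\to0$ if $H_i(x^*)>0$. An accumulation point of $(\lambda,\mu,c)$ is therefore a nonzero solution of (22) with the required signs and supports. This contradicts MPCC-MFCQ. □

Table 1 summarizes the comparison.

**Table 1:** Product of curvature and violation for regular partial smoothings of $l$ pairs.

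| Scheme | Number of inequalities | $\kappa\delta$ |
|---|---|---|
| Scholtes, pairwise [4] | $l$ | $1$ |
| Chen and Wan [12] | $l$ | $\ln2\approx0.693$ |
| Infimum over all schemes | $r\ge l$ | $1-\ln2\approx0.307$ |
| Block scheme (15) | $1\le r\le l$ | $\ln(1+\lceil l/r\rceil)$ |
| Infimum over all schemes | $6\ln l+30\le r\le l$ | between $L(l,r)-4$ and $L(l,r)+8$ |
| Scholtes, aggregated [5] | $1$ | $l$ |
| Infimum over all schemes | $1$ | between $\ln l-4$ and $\ln(l+1)$ |

## 5. Final Remarks

Among regular partial smoothings, measured in the maximum norm, the method of Chen and Wan improves on the pairwise Scholtes relaxation. It is within the factor $\ln2/(1-\ln2)<2.26$ of the optimum, and its number of inequalities can be reduced by only a constant factor without increasing $\kappa\delta$. With $r$ inequalities, the optimal product is asymptotic to $\ln(l/r)$ as $l/r\to\infty$. For $6\ln l+30\le r\le l$, it is determined by (4) up to an additive constant.

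Some restriction on $r$ in (4) is necessary, because Theorem 11 excludes the double logarithm for $r=1$. We have not determined the second-order term for $2\le r<6\ln l+30$. The bound of Theorem 14 improves on (15) only for extremely large $l/r$; its role is to show that Theorem 9 is sharp.

The bounds concern the geometry of the subproblems and are not iteration bounds for a particular solver. They do not cover formulations with auxiliary variables, or relaxations that give up MFCQ, such as those in [7, 8].
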